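\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{them}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\inte}{{\rm int}}

\begin{document}

\title{The number of polyhedra in the solution sets of a fully piecewise linear vector optimization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng and Yang proved that, for a polyhedral ordering cone, the weak Pareto (resp. Pareto) solution set of a fully piecewise linear vector optimization problem is a finite union of polyhedra (resp. generalized polyhedra). We determine how many are needed in the worst case for problems with $q$ componentwise ordered criteria and $m$ linear subproblems, each having at most $l$ inequalities. With no restriction on the decision space, the number is $2^{\Theta(\min\{m,q\}(l+q+\log m))}$ for all $m\geq8$, $l\geq7$ and $q\geq3$. In $\R^n$, for fixed $n,q\geq2$ and fixed $m\geq 3q/2$, it is $\Theta(l^\gamma)$ with an explicit exponent $\gamma=\gamma(n,q)$. If $q>n$, then $\gamma=\lfloor n/2\rfloor^2$, the square of the exponent for linear problems. The lower bounds hold even for unions of arbitrary convex sets.
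\end{abstract}

\section{Introduction}
A vector optimization problem usually has infinitely many solutions, and one would like to describe all of them by finitely many data. For linear problems, Arrow, Barankin and Blackwell \cite{ABB} provided such a description in terms of faces of the feasible set. Their theorem has been extended to piecewise linear objectives (cf. \cite{FMY,Luan,YY,ZY08}) and, by Zheng and Yang \cite{ZY}, to problems whose constraints are piecewise linear as well. These extensions assert that finitely many polyhedral sets suffice. Any method that lists the sets must spend time on each of them, so it is natural to ask how far ``finitely many'' can be improved.

Let $X$ be a normed space. A {\it polyhedron} in $X$ is the solution set of finitely many inequalities $\langle x^*,x\rangle\leq t$ with $x^*\in X^*$. For a {\it generalized polyhedron}, some of the inequalities may be strict. Put $\overline{1m}:=\{1,\cdots,m\}$ and $C:=\R^q_+$. The relations $\leq$ and $<$ between vectors are componentwise, $e$ is a vector of ones, and logarithms are to base 2. Consider the problem
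$$C-{\rm Min}\,f(x)\;\;{\rm subject\;to}\;\varphi_j(x)\leq0,\;j=1,\cdots,l_0,\leqno{\rm (PLP)}$$
where $f:X\to\R^q$ and $\varphi_j:X\to\R$ agree with continuous affine maps on each of finitely many polyhedra $P_i$. These {\it pieces} cover $X$ and have nonempty, pairwise disjoint interiors. Let $A$ be the feasible set, let $A_i:=A\cap P_i$, and let $f_i$ be the affine map that agrees with $f$ on $P_i$. The linear subproblems of (PLP) are
$$C-{\rm Min}\,f_i(x)\;\;{\rm subject\;to}\;x\in A_i.\leqno{{\rm (LP)}_i}$$
We say that (PLP) is of {\it type} $(m,l,q)$ if it has at most $m$ pieces and each piece is given by at most $l-l_0$ inequalities. Each $A_i$ is then given by at most $l$ inequalities. The Pareto and weak Pareto solution sets are
\begin{align*}
S&:=\{x\in A:\;\text{no }x'\in A\text{ satisfies }f(x')\leq f(x)\text{ and }f(x')\neq f(x)\},\\
S^w&:=\{x\in A:\;\text{no }x'\in A\text{ satisfies }f(x')<f(x)\}.
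\end{align*}
In this setting, \cite[Corollary 4.2 and Theorem 4.4]{ZY} give the following result.

\medskip
{\bf Theorem ZY.} {\it The set $S^w$ is a finite union of polyhedra, and $S$ is a finite union of generalized polyhedra. If $f(A)+C$ is convex, then $S^w$ is a union of faces of the sets $A_i$.}
\medskip

Let $\nu(\Omega)$ be the least number of generalized polyhedra whose union is $\Omega$. Since $S^w$ is closed, taking closures shows that $\nu(S^w)$ is also the least number of polyhedra whose union is $S^w$. Let $N(m,l,q)$ and $N^w(m,l,q)$ be the suprema of $\nu(S)$ and $\nu(S^w)$ over all problems of type $(m,l,q)$. We add a subscript $n$ when only $X=\R^n$ is allowed.

If $f(A)+C$ is convex, Theorem ZY gives $\nu(S^w)\leq m2^l$. In $\R^n$, together with McMullen's upper bound theorem \cite{Mc}, it gives $\nu(S^w)=O(ml^{\lfloor n/2\rfloor})$. Linear bicriteria problems already show exponential growth in $l$ (Murty \cite{Mu}) and attain the order $l^{\lfloor n/2\rfloor}$ in $\R^n$ (Amenta and Ziegler \cite{AZ}). These are the best earlier lower bounds in terms of $l$ known to us. Without convexity, the proof of \cite[Theorem 4.3]{ZY} forms a polyhedron for every way of choosing one inequality from each of $m$ upper images. The resulting count is a product over the subproblems, whereas in the convex case it is a sum.

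We show that such a product cannot be avoided. For $m\geq8$, $l\geq7$ and $q\geq3$, we prove that
\begin{equation}\label{main1}
N(m,l,q),\;N^w(m,l,q)=2^{\Theta(\min\{m,q\}(l+q+\log m))}
\end{equation}
with absolute constants. Thus, when $m=l=q$, the exponent is quadratic in $l$ instead of linear. Even problems without constraints can require $2^{\Theta(mq)}$ polyhedra when $8\leq m\leq q$.

In a fixed dimension we find the exact exponent. For $n,q\geq2$, put
\begin{equation}\label{gamma}
h:=\left\lfloor\frac n2\right\rfloor,\quad k:=\min\left\{h,\left\lfloor\frac{q-1}2\right\rfloor\right\},\quad
\gamma:=\begin{cases}hk&\text{if $q$ is odd},\\ hk+h-k&\text{if $q$ is even}.\end{cases}
\end{equation}
For fixed $n$, $q$ and $m\geq3k+1$, we prove that
\begin{equation}\label{main2}
N_n(m,l,q),\;N^w_n(m,l,q)=\Theta(l^\gamma)\quad{\rm as}\;l\to\infty.
\end{equation}
For example, if $n=6$ and $q=2,\cdots,7$, then $\gamma=3,3,5,6,7,9$. The exponent $\gamma$ exceeds the linear exponent $h$ exactly when $n\geq4$ and $q\geq4$, and it equals $h^2$ when $q>n$.

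The upper bound in (\ref{main2}) requires more than a count of faces, such as the one made in \cite{AST} for unions of polyhedra in $\R^3$. Indeed, Chazelle \cite{Ch} showed that a nonconvex polyhedral region may need far more convex parts than it has faces. In Section 2, we bound the number of convex parts needed for the complement of a fixed number of polytopes. In Section 3, we construct problems with many Pareto solutions, no two of which lie in a convex subset of $S^w$. In Section 4, we prove (\ref{main1}) and (\ref{main2}) and deduce how many integer variables a convex formulation of the solution sets needs.

\section{Polyhedra and their complements}
A polytope is a bounded polyhedron in some $\R^p$, and faces are understood to be nonempty. A $p$-dimensional polytope is {\it simple} if each vertex lies on exactly $p$ facets. We call a finite system of linear inequalities {\it generic} if, at every point, the inequalities that hold with equality (the {\it active} ones) have linearly independent linear parts. We use three known facts.

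(F1) For fixed $p$, a polytope of dimension at most $p$ given by $L\geq1$ inequalities has $O(L^{\lfloor p/2\rfloor})$ faces \cite{Mc}.

(F2) A system with given linear parts is generic for all right-hand sides outside a finite union of hyperplanes. A nonempty polytope given by a generic system is full-dimensional and simple. Small changes in the right-hand sides of the facet inequalities of a simple polytope preserve its face lattice (cf. \cite{Zi}).

(F3) Every full-dimensional polytope $Q$ is a Hausdorff limit of simple polytopes whose proper faces correspond bijectively to the nonempty chains of proper faces of $Q$. This is the polar form of the realization of the barycentric subdivision by stellar subdivisions \cite{ES}, each of which adds a point arbitrarily close to a face.

The first lemma reduces covering problems to finite sets. Its compactness argument goes back to Lawrence, Hare and Kenelly \cite{LHK}.

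\begin{lem}\label{finite}
Let $D$ be the union of convex sets $D_1,\cdots,D_m$ in $\R^q$, and let $\Omega\subset\R^q$. Suppose that every finite subset of $\Omega$ can be split into at most $K$ classes whose convex hulls miss $D$. Then $\Omega$ is covered by at most $(q+1)^mK$ generalized polyhedra that miss $D$.
\end{lem}

\begin{proof}
For finite $W\subset\Omega$, the maps $\Omega\to\overline{1K}$ that split $W$ as stated form a nonempty closed subset of the compact space $(\overline{1K})^\Omega$. These subsets have the finite intersection property. Hence $\Omega$ itself splits into at most $K$ classes whose convex hulls miss $D$.

Let $Z$ be one of these hulls and fix $j$. We claim that, for every affine subspace $L$ of dimension $p$, the set $Z\cap L$ is covered by at most $p+1$ generalized polyhedra that miss $D_j$. This is clear if $Z\cap L$ or $D_j\cap L$ is empty, and in particular if $p=0$. Otherwise separate these two sets by a hyperplane $H$ of $L$. Take the open half of $L$ on the side of $Z$, and apply induction to $H$. This proves the claim. Now take $L=\R^q$ and intersect the covers obtained for $j=1,\cdots,m$.
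\end{proof}

Let $Q_1,\cdots,Q_m$ be full-dimensional polytopes in $\R^q$. For $\Omega\subset\R^q$, let $\tau(\Omega)$ be the number of families $(F_j)_{j\in J}$ such that $J\subset\overline{1m}$, each $F_j$ is a facet of $Q_j$, and $\Omega\cap\bigcap_{j\in J}F_j\neq\emptyset$. The empty family is counted if $\Omega\neq\emptyset$. The next proposition is the main tool for the upper bound in (\ref{main2}).

\begin{pro}\label{radial}
There is a constant $c_m$, depending only on $m$, such that for every convex set $\Omega$ the set $\Omega\setminus\bigcup_{j=1}^m\inte(Q_j)$ is a union of at most $c_m\tau(\Omega)$ convex sets.
\end{pro}

\begin{proof}
We use induction on $m$, with $c_0:=1$ and $c_m:=m2^{m2^m}c_{m-1}$. Assume that $\Omega\neq\emptyset$ and put $G_j:=\inte(Q_j)$.

For each $J\subset\overline{1m}$ with $\Omega\cap\bigcap_{j\in J}G_j=\emptyset$, there are open half-spaces $H^J_j\supset G_j$ ($j\in J$) such that
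\begin{equation}\label{half}
\Omega\cap\bigcap_{j\in J}H_j^J=\emptyset.
\end{equation}
To find them, replace the sets $G_j$ one at a time, separating each from the intersection of $\Omega$ with the other current sets. If that intersection is empty, any open half-space containing the bounded set $G_j$ will do. All these half-spaces and their complements divide $\Omega$ into at most $2^{m2^m}$ nonempty convex cells. It suffices to express $\Gamma\setminus\bigcup_jG_j$, for each cell $\Gamma$, as a union of at most $mc_{m-1}\tau(\Omega)$ convex sets.

Let $J:=\{j:\,G_j\cap\Gamma\neq\emptyset\}$. If $J=\emptyset$, one set suffices, so let $J\neq\emptyset$. There is a point $o\in\Omega\cap\bigcap_{j\in J}G_j$. Otherwise $\Gamma$ would meet every $H_j^J$ and so be contained in all of them, contrary to (\ref{half}).

For every $j\in J$ and every facet $F$ of $Q_j$, use the induction hypothesis to write
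$$(\Omega\cap F)\setminus\bigcup_{j'\in J\setminus\{j\}}G_{j'}$$
as a union of convex sets $Z$. A family counted by $\tau(\Omega)$ arises from at most $m$ choices of $(j,F)$, so at most $mc_{m-1}\tau(\Omega)$ sets $Z$ are used in all. Each $Z$ misses every $G_j$ with $j\in J$. Since these $G_j$ are convex and contain $o$, the convex set
$$Z^o:=\{o+\lambda(z-o):\;z\in Z,\;\lambda\geq1\}$$
misses them too. Hence $\Gamma\cap Z^o\subset\Gamma\setminus\bigcup_{j=1}^mG_j$.

Conversely, let $y\in\Gamma\setminus\bigcup_jG_j$. The first point of the segment from $o$ to $y$ that is outside $\bigcup_{j\in J}G_j$ lies in $\Omega$ and on a facet of some $Q_j$ with $j\in J$. It therefore belongs to one of the sets $Z$, and $y\in\Gamma\cap Z^o$.
\end{proof}

For the lower bounds we need polyhedra with few inequalities and a large planar projection. Their existence is known (cf. \cite{AZ,Mu}). We give a short construction in the required form, based on the folding idea of Ben-Tal and Nemirovski \cite{BN}. Let $\pi$ denote the projection onto the first two coordinates.

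\begin{lem}\label{shadow}
Let $g\geq1$ and $b\geq2$ be integers. There are a polyhedron $R=\{z\in\R^{2g}:\,a_i(z)\leq1,\;i=1,\cdots,g(b+1)\}$, with each $a_i$ linear, and a set $E\subset\pi(R)$ of $b^g+1$ points such that the following statements hold:\\
(i) If $w\in E$, $z\in R$ and $\pi z\leq w$, then $\pi z=w$.\\
(ii) For distinct $w,w'\in E$ there is $z\in R$ with $\pi z<(w+w')/2$.
\end{lem}

\begin{proof}
Take variables $(s_r,v_r)$, $r\in\overline{1g}$. For $c\in\R$, put
$$p_r(c):=v_r-2cs_r+c^2\quad{\rm and}\quad\sigma_r(c):={\rm dist}(c,2b^{r-1}\mathbb{Z}).$$
Define $R$ by the $g(b+1)$ linear inequalities
$$p_1(a)\geq0,\qquad p_r(ab^{r-1})\geq p_{r-1}(\sigma_r(ab^{r-1}))\qquad(a=0,\cdots,b;\;r=2,\cdots,g).$$
For $s\in\R$, let $z(s)$ be the point with $s_g=s$, $s_{r-1}=\sigma_r(s_r)$ and $v_r=s_r^2$. At this point $p_r(c)=(s_r-c)^2$. Since $\sigma_r$ is 1-Lipschitz, $z(s)\in R$. Adding $r$ to each $v_r$ gives a point at which all the inequalities are strict.

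At every point of $R$ one has
\begin{equation}\label{tangent}
p_r(c)\geq0\quad\text{for all integers }c\in[0,b^r].
\end{equation}
This is clear for $r=1$. For $r\geq2$, the function $\sigma_r$ has slope $1$ or $-1$ on $[ab^{r-1},(a+1)b^{r-1}]$, where $0\leq a<b$. So $p_r(c)-p_{r-1}(\sigma_r(c))$ is affine in $c$ on this interval, and it is nonnegative at both ends. Since $\sigma_r$ maps integers to integers in $[0,b^{r-1}]$, (\ref{tangent}) follows by induction.

The pair $\eta:=(p_g(-1),p_g(b^g+1))$ is an invertible affine function of $(s_g,v_g)$. Choose affine coordinates whose origin is a point where all inequalities are strict and in which $\pi$ equals $\eta$ up to a translation. Then $R$ has the stated form. Let $E:=\{\pi z(c):\,c=0,1,\cdots,b^g\}$. For each such $c$, the function $p_g(c)$ is a constant plus a combination of $\eta_1$ and $\eta_2$ with positive coefficients. By (\ref{tangent}), it attains its minimum over $R$ at $z(c)$. This proves (i). Both coordinates of $\eta(z(s))=((s+1)^2,(s-b^g-1)^2)$ are strictly convex in $s$, which proves (ii).
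\end{proof}

We say that $\Omega\subset\R^2$ {\it screens} a finite set $W\subset\R^2$ if no point of $\Omega$ is $\leq$ a point of $W$, while for distinct $w,w'\in W$ some point of $\Omega$ is $<(w+w')/2$. By Lemma \ref{shadow},
\begin{equation}\label{screen}
\pi(R)\text{ screens }E-\varepsilon e\text{ for all sufficiently small }\varepsilon>0.
\end{equation}

\section{Separated sets of Pareto solutions}
A set $H\subset S$ is called {\it separated} if $(x+x')/2\notin S^w$ for all distinct $x,x'\in H$. A convex subset of $S^w$ contains at most one point of $H$. Hence no set between $S$ and $S^w$ is a union of fewer than $|H|$ convex sets, and in particular
\begin{equation}\label{sep}
\nu(S)\geq|H|\quad{\rm and}\quad\nu(S^w)\geq|H|.
\end{equation}
Repeating a criterion changes neither $S$ nor $S^w$, so the number of criteria in an example may always be increased.

In both constructions below, $H$ lies in one piece and is a product of planar sets. Each factor $W$ is screened by the images of other pieces. In the first construction, one copy of the polyhedron $R$ serves all the factors, and each of its inequalities may be made either a constraint or a criterion.

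\begin{pro}\label{free}
Let $R=\{z\in\R^p:\,a_i(z)\leq1,\;i=1,\cdots,\rho_1+\rho_2\}$, where the $a_i$ are linear and $p,\rho_1,\rho_2\geq0$. Let $\pi:\R^p\to\R^2$ be linear, and let $V,W\subset\R^2$ be nonempty finite sets such that $V+\pi(R)$ screens $W$. Then, for every $d\geq1$, there is a problem of type
$$(6d|V|+2,\;\rho_1+4,\;2d+\rho_2+1)$$
with a separated set of $|W|^d$ points. Its only constraints are $\rho_1$ linear inequalities.
\end{pro}

\begin{proof}
The variables are $x=(y_1,\cdots,y_d,z,t)\in(\R^2)^d\times\R^p\times\R$. List the elements of $\overline{1d}\times V$ as $(j_r,v_r)$, $r=1,\cdots,d|V|$. For $2r-2\leq t\leq2r$, let
$$G(x):=\max\big\{0,\min\{t-2r+2,\;2r-t,\;(y_{j_r}-v_r)_1,\;(y_{j_r}-v_r)_2\}\big\},$$
and let $G(x):=0$ on the two remaining half-spaces. Then $G$ is continuous and $0\leq G\leq1$. Each slab splits into six pieces on which $G$ is affine. On four of them, one term of the minimum is smallest and nonnegative. On the fifth, $(y_{j_r}-v_r)_1\leq0$, and on the sixth, $(y_{j_r}-v_r)_2\leq0\leq(y_{j_r}-v_r)_1$. Each piece is given by at most four inequalities.

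Impose the constraints $a_i(z)\leq1$ for $i\leq\rho_1$. Take as criteria
$$y_j+\pi z-G(x)e\quad(j\in\overline{1d}),\qquad a_i(z)-G(x)\quad(i>\rho_1),$$
and one more, chosen so that the sum of all criteria is $-MG(x)$. The constant $M>0$ is fixed below. We show that $H:=W^d\times\{0\}\times\{0\}$ is separated. Note that ${\rm conv}(H)$ is feasible and that $G$ vanishes on it.

Let $x\in H$, and suppose that a feasible $x'$ satisfies $f(x')\leq f(x)$ and $f(x')\neq f(x)$. Summing the criteria gives $G(x')>0$. Hence $y'_j-v\geq G(x')e$ for some $(j,v)\in\overline{1d}\times V$. Also $a_i(z')\leq G(x')\leq1$ for $i>\rho_1$, so $z'\in R$. Thus
$$v+\pi z'\leq y'_j+\pi z'-G(x')e\leq y_j\in W,$$
contrary to the screening assumption. Therefore $H\subset S$.

Now let $\bar x$ be the midpoint of two points of $H$ that differ in the $j$th factor. Choose $v\in V$ and $z'\in R$ with $v+\pi z'<\bar y_j$. After multiplying $z'$ by a number slightly less than 1, we may assume that $a_i(z')<1$ for all $i$. Let $(j,v)=(j_r,v_r)$, and define $x'$ by
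$$t':=2r-1,\qquad y'_j:=v+e,\qquad y'_{j'}:=\bar y_{j'}-\pi z'\quad(j'\neq j).$$
Then $x'$ is feasible, $G(x')=1$, and every criterion except possibly the last is smaller at $x'$ than at $\bar x$. Since $x'$ does not depend on $M$, the last is smaller too when $M$ is large. One value of $M$ serves for the finitely many midpoints, and then none of them lies in $S^w$.
\end{proof}

The construction above spends separate variables on $R$ and on the product $W^d$. To reach the exact exponent in $\R^n$, we use the same variables for both purposes on different pieces.

\begin{pro}\label{fixed}
Let $n,q,b\geq2$ be integers, and let $h,k,\gamma$ be as in (\ref{gamma}). There is a problem on $\R^n$ of type
$$(3k+1,\;(k+1)h(b+1)+2n+3,\;q)$$
with a separated set of at least $b^\gamma$ points.
\end{pro}

\begin{proof}
We may assume that $n=2h$, since an unused variable can be added. Write $x=(y,z)$ with $y=(y_1,\cdots,y_k)\in(\R^2)^k$ and $z\in\R^{2(h-k)}$, and let $\sigma(y)$ be the sum of the coordinates of $y$. Take $R$ from Lemma \ref{shadow} with $g=h$, and let $W:=E-\varepsilon e$ be as in (\ref{screen}). For $j\in\overline{1k}$, let $R_j\subset\R^n$ be a copy of $R$ with the coordinates permuted so that $\pi$ becomes $x\mapsto y_j$.

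If $q$ is odd or $k=h$, put
$$Tx:=(y,-\sigma(y))\in\R^{2k+1},\qquad R_0:=\R^n,\qquad Z:=\{0\}.$$
Otherwise $q=2k+2$ and $k<h$. In this case take $R'$ and $E'$ from Lemma \ref{shadow} with $g=h-k$, choose a set $Z\subset R'$ that $\pi$ maps bijectively onto $E'$, and put
$$Tx:=(y,\pi z-\sigma(y)e)\in\R^{2k+2},\qquad R_0:=\R^{2k}\times R'.$$
In both cases $T$ has at most $q$ coordinates, and $H:=W^k\times Z\subset R_0$ has at least $b^\gamma$ points.

Choose a cube $I=[-\rho,\rho]^n$ whose interior contains $H$ and the finitely many points $x'$ selected in the paragraph on midpoints below. Let $M$ exceed the oscillation on $I$ of every coordinate of $T$, as well as the maximum on $I$ of every functional defining one of the $R_j$. Put $g_0:=T$. For $j\in\overline{1k}$, obtain $g_j$ from $T$ by subtracting $M$ from all coordinates except the two occupied by $y_j$. Let
$$\Omega:=\bigcup_{j=0}^kg_j(R_j\cap I).$$

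We first show that, for $x\in H$, no other point of $\Omega$ is $\leq Tx$. If $j\geq1$ and $x'\in R_j$, then $g_j(x')\leq Tx$ would give $y'_j\leq y_j\in W$, contrary to (\ref{screen}). Suppose that $x'\in R_0$ and $Tx'\leq Tx$. Then $y'\leq y$, and so $\sigma(y')\leq\sigma(y)$. In the first case the last coordinate forces $y'=y$. In the second case
$$\pi z'\leq\pi z-(\sigma(y)-\sigma(y'))e\leq\pi z,$$
and Lemma \ref{shadow}(i) forces $\pi z'=\pi z$ and $y'=y$. Thus $Tx'=Tx$ in both cases.

Next let $\bar x$ be the midpoint of two distinct points of $H$. If they differ in $y_j$, select $x'\in R_j$ with $y'_j<\bar y_j$. Then $g_j(x')<T\bar x$ by the choice of $M$. If they differ only in $z$, select $z'\in R'$ with $\pi z'<\pi\bar z$ and put $x':=(\bar y-\delta e,z')\in R_0$. Then $Tx'<T\bar x$ for small $\delta>0$. So some point of $\Omega$ is $<T\bar x$.

It remains to realize $\Omega$ as $f(A)$, with $R_0\cap I\subset A$ and $f=T$ on $R_0\cap I$. Let $t$ be the first coordinate of $x$, let $u$ be the first unit vector, and let $I_j:=[(4j-1)\rho,(4j+1)\rho]$ for $j=0,\cdots,k$. Let $\theta_j:\R\to\R$ be the continuous function that is 1 on $I_j$, is 0 on the other intervals, is affine on each of the $k$ gaps, and is constant on the two outer rays. Let $\omega(t)$ be the distance from $t$ to $\bigcup_jI_j$ if $t$ lies in a gap, and 0 otherwise. Define
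$$\xi(x):=x-4\rho\sum_{j=0}^kj\theta_j(t)u,\qquad f(x):=T\xi(x)+\sum_{j=0}^k\theta_j(t)g_j(0).$$
Impose the constraint $\omega(t)\leq0$, the $2n$ constraints expressing $\xi(x)\in I$, and
$$a(\xi(x))\leq1+M(1-\theta_j(t))$$
for every $j$ and every defining inequality $a\leq1$ of $R_j$. The feasible set is the union of the sets $(R_j\cap I)+4j\rho u$, and $f=g_j\circ\xi$ on the $j$th of them. All the functions are affine on each of $3k+1$ pieces, and each piece is given by at most two inequalities in $t$. There are at most $(k+1)h(b+1)+2n+1$ constraints. Hence the problem has the stated type and $H$ is separated.
\end{proof}

\section{Sharp bounds for the solution sets of (PLP)}
We treat the two solution sets together. Let $(\Sigma,C^\circ)$ be either $(S,C\setminus\{0\})$ or $(S^w,\inte(C))$. Omit the indices $j$ with $A_j=\emptyset$, and put
$$D_j:=f_j(A_j)+C^\circ\quad{\rm and}\quad D:=\bigcup_jD_j.$$
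Each $D_j$ is convex, and
\begin{equation}\label{Sigma}
\Sigma=\bigcup_i\big(A_i\cap f_i^{-1}(\R^q\setminus D)\big).
\end{equation}
We begin with the bounds that do not depend on $X$.

\begin{them}\label{thmfree}
The following statements hold:\\
(i) For every problem of type $(m,l,q)$,
$$\max\{\nu(S),\nu(S^w)\}\leq m\cdot\min\left\{2^{m(l+q)},\;\big(m2^{l+q+1}+1\big)^q\right\}.$$
(ii) Let $m\geq8$, $l\geq4$, $q\geq3$ and $l+q\geq10$, and put $\Lambda:=\min\{m,q\}(l+q+\log m)$. Then some finite dimensional problem of type $(m,l,q)$ with linear constraints has a separated set of at least $2^{\Lambda/312}$ points. Consequently, both $N(m,l,q)$ and $N^w(m,l,q)$ lie between $2^{\Lambda/312}$ and $2^{2\Lambda}$.
\end{them}

\begin{proof}
(i) After dividing $X$ by the common null space of the finitely many functionals involved, we may assume that $\dim(X)<\infty$. The set $U_j:=f_j(A_j)+C$ is a full-dimensional polyhedron. It is an affine image of $A_j\times C$, and so it has at most $2^{l+q}$ faces.

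The set $D_j$ is obtained from $U_j$ by removing some proper faces. If $C^\circ=\inte(C)$, this holds because $D_j=\inte(U_j)$. If $C^\circ=C\setminus\{0\}$, let $y\in U_j\setminus D_j$ and let $y'$ lie in the smallest face containing $y$. Then $y=\lambda y'+(1-\lambda)y''$ with $0<\lambda\leq1$ and $y''\in U_j$. Since $D_j=U_j+C^\circ$, the relation $y'\in D_j$ would imply $y\in D_j$. So this face misses $D_j$, and it is proper because $D_j\neq\emptyset$. In both cases $D_j$ is given by at most $2^{l+q}$ inequalities: a strict one for each removed face and a nonstrict one for each other facet.

Choosing one violated inequality for each $j$ expresses $\R^q\setminus D$ as a union of at most $2^{m(l+q)}$ generalized polyhedra. This is the product construction of \cite{ZY}. On the other hand, $\R^q\setminus D$ is a union of relatively open cells of an arrangement of $L\leq m2^{l+q}$ hyperplanes. Such an arrangement has at most $\sum_{r=0}^q2^r\binom Lr\leq(2L+1)^q$ cells of all dimensions. Now apply (\ref{Sigma}).

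(ii) Let $\mu:=\min\{m,q\}$, $d:=\lceil\mu/13\rceil$ and $g:=\lfloor(l+q-2d-5)/3\rfloor$. Then
$$6d+2\leq m,\qquad 2d+1\leq3d\leq q,\qquad g\geq(l+q)/12.$$
For $d=1$ these inequalities follow from the assumptions. For $d\geq2$ they follow from $\mu\geq13d-12$ and $l\geq4$. Take $R$ and $W=E-\varepsilon e$ from Lemma \ref{shadow} and (\ref{screen}) with $b=2$. Write $3g=\rho_1+\rho_2$ with $0\leq\rho_1\leq l-4$ and $0\leq\rho_2\leq q-2d-1$. Proposition \ref{free} with $V=\{0\}$ gives a separated set $H$ with
\begin{equation}\label{low}
\log|H|\geq dg\geq\mu(l+q)/156.
\end{equation}
This is at least $\Lambda/312$ if $\log m\leq l+q$.

Suppose that $\log m>l+q$. Then $m>2^{10}$, and $K:=\lfloor m^{1/4}\rfloor\geq m^{1/5}$. By (\ref{screen}), some set $W$ of $K$ points is screened by a set $V$ of at most $K(K-1)/2$ points, one for each pair. Apply Proposition \ref{free} with $p=\rho_1=\rho_2=0$. The number of pieces is at most
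$$3dK(K-1)+2\leq3dK^2\leq\sqrt m\,\log m\leq m,$$
and $\log|H|=d\log K\geq(\mu\log m)/65\geq\Lambda/312$.

The last assertion follows from (\ref{sep}) and from (i), where the logarithm of the bound is at most $2\Lambda$.
\end{proof}

For problems without constraints, only $m$ and $q$ remain as parameters.

\begin{coro}\label{unc}
Let $8\leq m\leq q$. Among problems with at most $m$ pieces, $q$ criteria and no constraints, the largest values of $\nu(S)$ and $\nu(S^w)$ both lie between $2^{mq/156}$ and $2^{2mq}$.
\end{coro}

\begin{proof}
The lower bound is (\ref{low}) with $l=4$, for which $\rho_1=0$. For the upper bound, choose for each $j\neq i$ a closed half-space that contains $P_i$ and whose interior misses $P_j$. The intersection of these half-spaces has nonempty interior contained in $P_i$, and so it equals $P_i$. Thus Theorem \ref{thmfree}(i) applies with $l=m-1$, and $m2^{m(m-1+q)}\leq2^{2mq}$.
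\end{proof}

We turn to $X=\R^n$. In the next lemma and theorem, $n,q\geq2$ and $m$ are fixed, $h,k,\gamma$ are as in (\ref{gamma}), and the constants in $O(\cdot)$ depend only on $n$, $m$ and $q$. The sets $D_j$ need not be closed or bounded. The following lemma replaces them by simple polytopes when only finitely many points matter.

\begin{lem}\label{approx}
Let $V\subset D_j$ and $W\subset\R^q\setminus D_j$ be finite, with $V\neq\emptyset$. Then there is a simple $q$-dimensional polytope $Q$ with $O(l^h)$ faces such that $V\subset\inte(Q)$ and $W\cap Q=\emptyset$.
\end{lem}

\begin{proof}
According as $C^\circ$ is $\inte(C)$ or $C\setminus\{0\}$, let $C_\varepsilon$ be
$$\{c:\,c\geq\varepsilon e,\;\langle e,c\rangle\leq1/\varepsilon\}\quad{\rm or}\quad\{c:\,c\geq0,\;\varepsilon\leq\langle e,c\rangle\leq1/\varepsilon\}.$$
For small $\varepsilon>0$ and a large cube $I\subset\R^n$, one has $V\subset f_j(A_j\cap I)+C_\varepsilon\subset D_j$. Relax the inequalities of $A_j\cap I$ and of $C_\varepsilon$ by small positive amounts so that both systems become generic. The product $P$ of the relaxed polytopes is simple and has $O(l^h)$ vertices by (F1). Its image $Q'$ under the surjective affine map $(x,c)\mapsto f_j(x)+c$ contains $V$ in its interior. By compactness, $Q'$ misses $W$ if the relaxation is small enough.

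All faces in a chain of faces of $P$ share a vertex, and each vertex lies in only $2^{n+q}$ faces. So $P$ has $O(l^h)$ chains of faces. Taking preimages embeds the face poset of $Q'$ in that of $P$, so the same bound holds for $Q'$. Now let $Q$ be a sufficiently close approximation of $Q'$ given by (F3).
\end{proof}

\begin{them}\label{thmfixed}
Fix $n,q\geq2$ and $m\geq1$. Every problem of type $(m,l,q)$ on $\R^n$ satisfies $\nu(S)=O(l^\gamma)$ and $\nu(S^w)=O(l^\gamma)$. If $m\geq3k+1$, then both $N_n(m,l,q)$ and $N_n^w(m,l,q)$ are $\Theta(l^\gamma)$ as $l\to\infty$.
\end{them}

\begin{proof}
The lower bound follows from (\ref{sep}) and Proposition \ref{fixed}, applied with the largest $b$ such that $(k+1)h(b+1)+2n+3\leq l$.

For the upper bound, fix $i$ and a nonempty finite set $W\subset f_i(A_i)\setminus D$. By (\ref{Sigma}) and Lemma \ref{finite}, it suffices to split $W$ into $O(l^\gamma)$ classes whose convex hulls miss $D$.

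{\bf Step 1} (Passing to generic systems). For every subset of $W$ whose convex hull meets $D_j$, pick a point of the intersection. Let $V_j$ be the set of these points. For each $j$ with $V_j\neq\emptyset$, take $Q_j$ from Lemma \ref{approx} applied to $V_j$ and $W$. Below, $j$ ranges over these indices and $J$ over sets of them. Using the maximum norm, choose $\delta>0$ so that the closed $\delta$-balls about the points of $V_j$ lie in $\inte(Q_j)$ and those about the points of $W$ miss $Q_j$.

Take a cube $I$ with $W\subset f_i(A_i\cap I)$. Obtain a polytope $A'$ by relaxing the at most $l+2n$ inequalities of $A_i\cap I$ by small positive amounts. For $y\in W$, put
$$t_y:=\max\{t:\;y-te\in f_i(A')\}\geq0.$$
Since $y\notin D_i$, no point $y-te$ with $t>0$ belongs to $f_i(A_i)$. By compactness, $t_y<\delta$ for all $y\in W$ if the relaxation is small enough.

By (F2), we can choose the relaxation and slightly shift the facets of the $Q_j$, keeping all the above properties, so that two systems are generic. The first consists of the facet inequalities of all the $Q_j$ in $\R^q$. The second consists of their compositions with $f_i$, which we call {\it $Q$-inequalities}, together with the inequalities of $A'$ in $\R^n$. In particular, each polytope
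$$\Delta_J:=\{x\in A':\;f_i(x)\in Q_j\;\;\forall j\in J\}$$
is empty or simple, and exactly $n$ of its inequalities are active at each vertex.

Suppose that each point of $W$ is moved by at most $\delta$, and that the moved points are covered by $K$ convex sets missing every $\inte(Q_j)$. Then the resulting $K$ classes of $W$ have convex hulls that miss $D$. Indeed, a hull meeting $D_j$ would contain a point of $V_j$, and the same convex combination of the moved points would lie in $\inte(Q_j)$. So it suffices to find such a cover with $K=O(l^\gamma)$.

{\bf Step 2} ($q$ is odd or $k=h$). Here $\gamma=h\min\{h,\lfloor q/2\rfloor\}$. We leave $W$ unmoved and apply Proposition \ref{radial} to $f_i(A')$. A nonempty family $(F_j)_{j\in J}$ counted by $\tau(f_i(A'))$ corresponds to a subset of the $q$ inequalities active at some vertex of $\bigcap_{j\in J}Q_j$. It also corresponds to a subset of the $n$ inequalities active at some vertex of $\Delta_J$. Both polytopes are given by $O(l^h)$ inequalities. By (F1), $\tau(f_i(A'))$ is therefore both $O(l^{h\lfloor q/2\rfloor})$ and $O(l^{h^2})$, as required.

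{\bf Step 3} ($q=2k+2$ and $k<h$). Move each $y\in W$ to $y-t_ye$. The maximum defining $t_y$ is attained at a vertex of the section of $A'$ by $f_i^{-1}(y+\R e)$. This affine subspace has codimension at most $q-1$, so the vertex lies in a face of $A'$ of dimension at most $q-1=2k+1$. Hence the moved points lie in the sets $f_i(\Phi)\setminus\bigcup_j\inte(Q_j)$, where $\Phi$ ranges over such faces. By Proposition \ref{radial}, it remains to prove that
\begin{equation}\label{goal}
\sum_{\dim(\Phi)\leq2k+1}\tau(f_i(\Phi))=O(l^{hk+h-k}).
\end{equation}

Call $(\Phi,\mathcal F)$ an {\it incidence} if $\Phi$ is a face of $A'$ of dimension at most $2k+1$ and $\mathcal F$ is a possibly empty set of facets of the $Q_j$ with a common point in $f_i(\Phi)$. Several facets of the same $Q_j$ are now allowed. Let $J(\mathcal F)$ be the set of indices $j$ that occur in $\mathcal F$. Let $v_J$ be the number of vertices of $\Delta_J$ at which at most $2k+1$ of its $Q$-inequalities are active.

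An incidence with $J(\mathcal F)=J$ defines a face of $\Delta_J$. Every vertex of this face is counted by $v_J$, and the incidence is determined by a subset of the inequalities active there. Therefore
\begin{equation}\label{inc}
\text{at most $2^nv_J$ incidences satisfy }J(\mathcal F)=J.
\end{equation}
Thus (\ref{goal}) will follow once we show that $v_J=O(l^{hk+h-k})$ for every $J$.

We apply Seidel's counting argument \cite{Se} inside the faces of $A'$. Fix a linear function that takes distinct values at the vertices of $\Delta_J$. Let $x$ be a vertex with exactly $r\leq2k+1$ active $Q$-inequalities. Its other active inequalities define an $r$-dimensional face $\Phi$ of $A'$. Each of the $r$ edges of $\Phi\cap\Delta_J$ at $x$ is obtained by releasing one $Q$-inequality. At least half of these edges go up, or at least half go down. Let $\mathcal F$ consist of the facets corresponding to the remaining edges. Then $(\Phi,\mathcal F)$ is an incidence,
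\begin{equation}\label{halfcount}
|\mathcal F|\leq\lfloor r/2\rfloor,
\end{equation}
and $x$ is the lowest or the highest point of the face of $\Delta_J$ cut out by $\Phi$ and $\mathcal F$. For a given $J$, each incidence therefore arises from at most two vertices. Since $\lfloor r/2\rfloor\leq k$, (\ref{inc}) gives
$$v_J\leq2^{n+1}\sum_{|J'|\leq k}v_{J'}.$$

We may thus assume that $|J|\leq k$. If $k\geq1$, the vertices with $r\leq2k-1$ give incidences with $|\mathcal F|\leq k-1$, by (\ref{halfcount}). There are $O(l^h)$ choices for $\Phi$ and for each facet, so there are $O(l^{hk})$ such vertices.

Finally, consider a vertex $x$ with $r\geq2k$. Its active $Q$-inequalities are determined by one face of each $Q_j$ with $j\in J$, namely the smallest face containing $f_i(x)$. This leaves $O(l^{hk})$ possibilities. For each of them, the active $Q$-inequalities define an affine subspace $L\subset\R^n$ of dimension $n-r\leq n-2k$, and $x$ is a vertex of $A'\cap L$. By (F1), this section has $O(l^{h-k})$ vertices. Hence $v_J=O(l^{hk+h-k})$, which proves (\ref{goal}).
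\end{proof}

One may try to avoid listing polyhedra by using integer variables. Say that $\Sigma$ has a {\it convex formulation with $r$ integer variables} if
$$\Sigma=\{x:\;(x,u)\in B\text{ for some }u\in\mathbb Z^r\}$$
for some convex, not necessarily closed, set $B\subset X\times\R^r$. Extra continuous variables add nothing, since they can be projected out.

\begin{coro}
Over all problems of type $(m,l,q)$ with parameters as in Theorem \ref{thmfree}(ii), the worst-case number of integer variables needed in a convex formulation of $S$, or of $S^w$, is $\Theta(\min\{m,q\}(l+q+\log m))$. On $\R^n$, for fixed $n,q\geq2$ and $m\geq3k+1$, it is $\gamma\log l+O(1)$.
\end{coro}

\begin{proof}
If $\Sigma$ is the union of convex sets $G_1,\cdots,G_K$ and $K\leq2^r$, take distinct $u_1,\cdots,u_K\in\{0,1\}^r$ and let $B$ be the convex hull of $\bigcup_j(G_j\times\{u_j\})$. This gives the upper bounds. For the lower bounds we use the midpoint argument of Lubin, Vielma and Zadik \cite{LVZ}. If a separated set had more than $2^r$ points, two of them would have integer vectors congruent modulo 2. Their midpoint would then belong to $\Sigma\subset S^w$, which is impossible.
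\end{proof}

{\bf Remark.} Theorems \ref{thmfree} and \ref{thmfixed} also give the number of generalized polyhedra needed for the optimal value sets $f(S)$ and $f(S^w)$. Indeed, each generalized polyhedron in the upper bounds, and each separated set in the lower bounds, lies in a single piece. The upper bounds extend to a pointed ordering cone with nonempty interior given by $q$ nonzero linear inequalities, because composing $f$ with these $q$ functionals preserves both solution sets. We have not determined the best constants in the exponent of Theorem \ref{thmfree}, nor the dependence on $m$ in Theorem \ref{thmfixed}.

\end{document}
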